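\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf A short proof of a lower bound for dynamic curing policies on graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an SIS epidemic with unit infection rate on a graph with $n$ nodes and maximum degree $\Delta$, in which a curing budget $r$ is distributed dynamically among the nodes. Drakopoulos, Ozdaglar, and Tsitsiklis bounded the expected extinction time from below, under a hypothesis that forces the CutWidth to be near $n\Delta/2$. We prove their theorem, with the same constants, from one elementary inequality for cuts and one drift estimate. The same inequality reveals that no graph satisfies their hypothesis. We therefore add a bound whose hypothesis can be met: if the resilience $\gamma$ of the initially infected set satisfies $\gamma^2\geq 9n\Delta r$, then the expected extinction time under any policy is at least $(2r)^{-1}(\gamma^2/(9n\Delta r))^{\gamma/(3\Delta)-1}$.
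\end{abstract}

\section{Introduction}
We study an SIS epidemic on a graph with $n$ nodes and maximum degree $\Delta$. A planner watches the epidemic and keeps redistributing a total curing rate $r$ among the nodes, with the aim of ending it quickly.

Drakopoulos, Ozdaglar, and Tsitsiklis \cite{DOT14} showed that the expected extinction time can be made $O(n/r)$ if $r$ exceeds suitable constant multiples of both the CutWidth $W$ and $\Delta\log n$. In \cite{DOT15} they gave a lower bound for all policies, in terms of the \emph{resilience} $\gamma$ of the initially infected set, under a hypothesis that forces $W$ to be near $n\Delta/2$. Their proof uses the monotonicity theorem of Bienstock and Seymour \cite{BiSe91}, an analysis of optimal curing sequences based on submodularity, and a coupling with a birth-death chain.

In this paper we prove that theorem, with its original constants, using none of these tools (Theorem~\ref{thm:main}). The combinatorial part reduces to adding two inequalities (Lemma~\ref{lem:cut}), and the probabilistic part to computing one drift (Lemma~\ref{lem:drift}).

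Lemma~\ref{lem:cut} also shows that the hypothesis of the theorem is never satisfied (Proposition~\ref{prop:empty}). Our proof does not use this fact, but the fact calls for a replacement. We give one in Theorem~\ref{thm:general}, which applies whenever $\gamma^2\geq9n\Delta r$. It also yields a short proof of the main result of \cite{DOT17}, an exponential lower bound for bounded degrees, linear resilience, and a small enough linear budget. The proof in \cite{DOT17} rests on a sample path analysis and large deviations estimates.

Deriving long survival from large cuts is a standard method. It was used by Ganesh, Massouli\'e, and Towsley \cite{GMT05} for constant curing rates, and by Borgs, Chayes, Ganesh, and Saberi \cite{BCGS10} for budgeted curing on expanders. Lemma~\ref{lem:drift} is a version of it. Closest to our argument is \cite{DOT15} itself, from which we take the range of infection sizes to examine, and the device of curing the complement of a set before the set (Lemma~3(ii) there). What we add is that this device bounds the cut of the set directly. For Theorem~\ref{thm:general} we adapt the known technique of discarding poorly expanding sets until an expanding part remains; see \cite{BPTW10} and \cite{Kri19}.

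The paper proceeds as follows. Section~\ref{sec:model} describes the model. Section~\ref{sec:graph} gives the graph-theoretic definitions and the inequality for cuts. Section~\ref{sec:bound} proves the theorem of \cite{DOT15}, using a drift estimate established in the Appendix. Section~\ref{sec:scope}, which is not needed for that proof, examines the hypothesis and replaces it.

\section{The Model}\label{sec:model}
The model is that of \cite{DOT15}. Let $G$ be an undirected graph with node set $V$, where $|V|=n$, and maximum degree $\Delta\geq1$. Connectedness will not be needed. For disjoint $A,B\subseteq V$, we write $e(A,B)$ for the number of edges between $A$ and $B$.

The set $I_t\subseteq V$ of nodes infected at time $t$ is a right-continuous jump process, with a given initial value $I_0$ and the following transitions.
\begin{itemize}
\item[a)] A node $v\notin I_t$ becomes infected at rate $e(I_t,\{v\})$. Thus, time is scaled so that each edge transmits at unit rate.
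\item[b)] A node $v\in I_t$ becomes healthy at rate $\rho_v(t)\geq0$.
\end{itemize}
A \emph{curing policy} selects the rates $\rho_v(t)$ on the basis of the history up to time $t$, subject to
\[
\sum_{v\in V}\rho_v(t)\leq r,
\]
where $r>0$ is the budget. The empty set is absorbing, and the \emph{extinction time} is
\[
\tau=\inf\{t\geq0: I_t=\emptyset\}.
\]

\subsection{A perspective on the proof}
The number of infected nodes falls at rate at most $r$, and rises at a rate equal to the cut of $I_t$. We therefore want every set in some long range of sizes to have a large cut. In \cite{DOT15}, one passes from the size of a set to its resilience, and from there to its cut. The middle step can be skipped. If we cure the nodes one at a time, the cut starts at zero, ends at zero, and changes by at most $\Delta$ per step. To reach a height near $n\Delta/2$, it must rise and then fall at almost full speed. This is true of every order, and any given set is visited by some order.

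\section{Graph theoretic preliminaries}\label{sec:graph}
In this section we recall the terminology of \cite{DOT15}, and then turn the preceding observation into an inequality.

\subsection{CutWidth and resilience}

\begin{definition}
A \textbf{bag} is a subset $A$ of $V$. Its \textbf{cut} is $c(A)=e(A,V\setminus A)$.
\end{definition}

\begin{definition}
A \textbf{crusade} from $A$ is a sequence of bags $A=\omega_0,\omega_1,\ldots,\omega_k=\emptyset$ with $|\omega_{i-1}\setminus\omega_i|\leq1$ for $1\leq i\leq k$. It is \textbf{monotone} if $\omega_i\subseteq\omega_{i-1}$ for all such $i$. Its \textbf{width} is $\max_{1\leq i\leq k}c(\omega_i)$, taken to be zero if $k=0$.
\end{definition}

\begin{definition}
The \textbf{CutWidth} $W$ is the least width of a monotone crusade from $V$. The \textbf{resilience} $\gamma(A)$ is the least width of a crusade from $A$, monotone or not.
\end{definition}

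As in \cite{DOT15}, the gap between $W$ and $n\Delta/2$ is measured by
\begin{equation}\label{eq:E}
E=n+2-\frac{2W}{\Delta}.
\end{equation}
We will need the following immediate bounds.

\begin{proposition}\label{prop:basic}
Let $A$ and $B$ be bags.
\begin{itemize}
\item[(i)] If $A\subseteq B$, then $|c(B)-c(A)|\leq\Delta(|B|-|A|)$.
\item[(ii)] $c(A)\leq\Delta\min\{|A|,\,n-|A|\}$.
\item[(iii)] $\gamma(A)\leq\Delta\min\{|A|,\,n/2\}$, and $E\geq2$.
\end{itemize}
\end{proposition}

\begin{proof}
Adding one node changes a cut by at most $\Delta$, which gives (i). Comparing $A$ with $\emptyset$ and with $V$ gives (ii). By (ii), deleting the nodes of $A$ one at a time is a monotone crusade of width at most $\Delta\min\{|A|,n/2\}$. This bounds $\gamma(A)$ and, for $A=V$, shows that $W\leq n\Delta/2$.
\end{proof}

\subsection{Relating cuts to sizes}
The next lemma says that if $E$ is small, then a bag containing at most half of the nodes has nearly the largest cut allowed by its size. It replaces Theorem~1 and Lemmas~1--5 of \cite{DOT15}.

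\begin{lemma}\label{lem:cut}
Every bag $A$ with $|A|\leq n/2$ satisfies
\[
c(A)\geq\Delta(|A|-E+2).
\]
\end{lemma}

\begin{proof}
Delete the nodes of $V$ one at a time, beginning with those outside $A$. This is a monotone crusade, so one of its bags $B$ has $c(B)\geq W$. Either $B\supseteq A$ or $B\subseteq A$. In the first case, Proposition~\ref{prop:basic}(i)--(ii) gives
\[
W\leq c(A)+\Delta(|B|-|A|),\qquad W\leq\Delta(n-|B|).
\]
In the second case, it gives
\[
W\leq c(A)+\Delta(|A|-|B|),\qquad W\leq\Delta|B|.
\]
In either case, adding the two inequalities and using $|A|\leq n-|A|$ yields
\[
2W\leq c(A)+\Delta(n-|A|).
\]
By Eq.~\eqref{eq:E}, this is the claim.
\end{proof}

\section{Exponential Lower Bound}\label{sec:bound}
In this section we prove the theorem of \cite{DOT15}. We use the following drift estimate, proved in the Appendix. Only the case $S=V$, in which $e(A,S\setminus A)=c(A)$, is needed here.

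\begin{lemma}\label{lem:drift}
Let $S$ be a bag, $x>0$, and $\mu\geq r$. Suppose that $|I_0\cap S|\geq2x$, and that $e(A,S\setminus A)\geq\mu$ for every bag $A$ with $x\leq|A\cap S|<2x$. Then, under any policy and for all $t\geq0$,
\[
\mathbb{P}(\tau\leq t)\leq rt\Big(\frac r\mu\Big)^{x-1},
\qquad
\mathbb{E}[\tau]\geq\frac1{2r}\Big(\frac\mu r\Big)^{x-1}.
\]
\end{lemma}

\begin{theorem}[Theorem 2 of \cite{DOT15}]\label{thm:main}
Let $\gamma=\gamma(I_0)$, and assume that $\gamma\geq\Delta(9E+12)+3r$. Then, under any policy,
\[
\mathbb{E}[\tau]\geq\frac1{2r}\left(\left(\frac{\gamma-(9E+12)\Delta}{3r}\right)^{\frac{\gamma}{3\Delta}-1}-1\right).
\]
\end{theorem}

\begin{proof}
Let $x=\gamma/(3\Delta)$ and $\mu=\gamma/3-(3E+4)\Delta$. The hypothesis gives $x>0$ and $\mu\geq r$. By Proposition~\ref{prop:basic}(iii), both $|I_0|$ and $n/2$ are at least $3x$. Hence $|I_0|\geq2x$, and Lemma~\ref{lem:cut} applies to every bag $A$ with $x\leq|A|<2x$, giving
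\[
c(A)\geq\frac\gamma3-(E-2)\Delta\geq\mu.
\]
Lemma~\ref{lem:drift}, with $S=V$, now yields the stated bound, even without the final $-1$.
\end{proof}

\section{The Hypothesis and a Replacement}\label{sec:scope}
In this section we show that Theorem~\ref{thm:main} applies to no graph. We then use Lemma~\ref{lem:drift} once more to obtain a bound with the same exponent, under a hypothesis that can be met.

\subsection{The hypothesis is never satisfied}
If $E$ were small, Lemma~\ref{lem:cut} would force every bisection to cut nearly $n\Delta/2$ edges. But a random bisection cuts only about half of the edges.

\begin{proposition}\label{prop:empty}
We always have $E\geq(n+5)/4$, or equivalently, $W\leq3(n+1)\Delta/8$. In particular, $\gamma(I_0)<9E\Delta$ for every $I_0$.
\end{proposition}

\begin{proof}
Let $k=\lfloor n/2\rfloor\geq1$. A uniformly random bag of size $k$ separates the ends of a given edge with probability $2k(n-k)/(n(n-1))$. There are at most $n\Delta/2$ edges, so some bag $A$ of size $k$ has $c(A)\leq\Delta k(n-k)/(n-1)$. By Lemma~\ref{lem:cut},
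\[
E-2\geq k-\frac{k(n-k)}{n-1}=\frac{k(k-1)}{n-1}\geq\frac{k-1}2\geq\frac{n-3}4.
\]
Finally, $\gamma(I_0)\leq n\Delta/2<9E\Delta$.
\end{proof}

Formally, this is a second proof of Theorem~\ref{thm:main}, one that involves no analysis of the epidemic. It also shows that the condition $W\geq(9C/19)n\Delta$, with $C>1$, in Corollary~1 of \cite{DOT15} fails whenever $n\geq4$.

\subsection{A bound that does not involve $E$}
In a general graph, a large infected set may have a small cut. We get around this by discarding a part of the graph that is easy to cure, and counting infections only in the remainder $S$.

\begin{lemma}\label{lem:core}
Suppose that $\gamma=\gamma(I_0)>0$, and let $x=\gamma/(3\Delta)$ and $\lambda=\gamma/(3n)$. There is a bag $S$ such that $|I_0\cap S|\geq2x$, and
\[
e(A,S\setminus A)\geq\lambda|A\cap S|\quad\text{whenever }|A\cap S|<2x.
\]
If $I_0=V$, the same holds with $\gamma=W$.
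\end{lemma}

\begin{proof}
Call a bag \emph{easy} if there is a crusade from it in which every bag, including the first, has cut less than $\gamma$. The empty bag is easy. No easy bag contains $I_0$: placing $I_0$ in front of its crusade would give a crusade from $I_0$ of width less than $\gamma$.

Choose an easy bag $B$ that minimizes $c(B)-\lambda|B|$, and let $S=V\setminus B$. Comparison with the empty bag gives $c(B)\leq\lambda|B|\leq\gamma/3$.

Suppose that $|A\cap S|<2x$. By Proposition~\ref{prop:basic}(i), every bag between $B$ and $A\cup B$ has cut less than $\gamma/3+2x\Delta=\gamma$. We can thus delete the nodes of $A\cap S$ from $A\cup B$ one at a time, and then follow the crusade from $B$. This shows that $A\cup B$ is easy. Since $I_0\cup B$ is not easy, we must have $|I_0\cap S|\geq2x$. Moreover, the choice of $B$ gives
\[
\lambda|A\cap S|\leq c(A\cup B)-c(B)\leq e(A,S\setminus A).
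\]
The last step holds because an edge leaving $A\cup B$ either leaves $B$ or joins $A$ to $S\setminus A$.

For $I_0=V$ and $\gamma=W\geq1$, allow only monotone crusades in the definition of an easy bag. Then $V$ is not easy, by the definition of $W$, and the rest of the proof is unchanged.
\end{proof}

\begin{theorem}\label{thm:general}
Let $\gamma=\gamma(I_0)$, and assume that $\theta=\gamma^2/(9n\Delta r)\geq1$. Then, under any policy and for all $t\geq0$,
\[
\mathbb{P}(\tau\leq t)\leq rt\,\theta^{1-\frac{\gamma}{3\Delta}},
\qquad
\mathbb{E}[\tau]\geq\frac1{2r}\,\theta^{\frac{\gamma}{3\Delta}-1}.
\]
If $I_0=V$, the same holds with $\gamma=W$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:drift} with $S$ and $x$ from Lemma~\ref{lem:core}, and with $\mu=\lambda x=\theta r$.
\end{proof}

Theorem~\ref{thm:general} contains Theorem~1 of \cite{DOT17}. Indeed, fix $\alpha,D>0$, and suppose that $\gamma(I_0)\geq\alpha n$, $\Delta\leq D$, and $r\leq\alpha^2n/(18D)$. Then $\theta\geq2$, and for large $n$,
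\[
\mathbb{P}(\tau\leq t)\leq2rt\cdot2^{-\alpha n/(3D)}.
\]
So, for any fixed $0<\delta<\alpha\ln2/(3D)$, we have $\mathbb{P}(\tau\geq\delta e^{\delta n})\geq1/2$ once $n$ is large enough.

We also obtain Corollary~1 of \cite{DOT15}, with any positive constant in place of $9C/19$.

\begin{corollary}
Fix $\epsilon>0$, and consider graphs with $W\geq\epsilon n\Delta$ and $n\to\infty$. If $I_0=V$ and $r=o(n)$, then $\mathbb{E}[\tau]=\Omega(2^n)$ under any policy.
\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:general} with $\gamma=W$. We have $\theta\geq\epsilon^2n/(9r)\to\infty$ and $W/(3\Delta)-1\geq\epsilon n/3-1$. Therefore $\mathbb{E}[\tau]\geq3^n/(2n)$ for large $n$.
\end{proof}

For small $\epsilon$ this class of graphs is nonempty. It includes the complete graphs if $\epsilon\leq1/4$, and any given family of bounded degree expanders if $\epsilon$ is small enough.

\begin{thebibliography}{9}
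\bibitem{BiSe91} D.~Bienstock and P.~Seymour. Monotonicity in graph searching. \emph{J. Algorithms}, 12(2):239--245, 1991.

\bibitem{BCGS10} C.~Borgs, J.~Chayes, A.~Ganesh, and A.~Saberi. How to distribute antidote to control epidemics. \emph{Random Structures Algorithms}, 37(2):204--222, 2010.

\bibitem{BPTW10} J.~B\"ottcher, K.~P. Pruessmann, A.~Taraz, and A.~W\"urfl. Bandwidth, expansion, treewidth, separators, and universality for bounded degree graphs. \emph{European J. Combin.}, 31, 2010. arXiv:0910.3014.

\bibitem{DOT14} K.~Drakopoulos, A.~Ozdaglar, and J.~N. Tsitsiklis. An efficient curing policy for epidemics on graphs. \emph{IEEE Trans. Network Sci. Eng.}, 1(2):67--75, 2014. arXiv:1407.2241.

\bibitem{DOT15} K.~Drakopoulos, A.~Ozdaglar, and J.~N. Tsitsiklis. A lower bound on the performance of dynamic curing policies for epidemics on graphs. In \emph{Proc. IEEE Conference on Decision and Control}, 2015. arXiv:1510.06055.

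\bibitem{DOT17} K.~Drakopoulos, A.~Ozdaglar, and J.~N. Tsitsiklis. When is a network epidemic hard to eliminate? \emph{Math. Oper. Res.}, 42(1):1--14, 2017. arXiv:1510.06054.

\bibitem{GMT05} A.~Ganesh, L.~Massouli\'e, and D.~Towsley. The effect of network topology on the spread of epidemics. In \emph{Proc. IEEE INFOCOM}, 2005.

\bibitem{Kri19} M.~Krivelevich. Expanders -- how to find them, and what to find in them. In \emph{Surveys in Combinatorics 2019}. arXiv:1812.11562.
\end{thebibliography}

\appendix
We prove Lemma~\ref{lem:drift}, using the classical gambler's ruin function. Let $\theta=\mu/r\geq1$, $a=\lceil x\rceil$, and $b=\lceil2x\rceil$. Set $d_k=\theta^{b-k}$ for integers $a\leq k\leq b$, and $d_k=0$ for all other $k$. Define
\[
h(k)=d_1+\cdots+d_k,\qquad h(0)=0.
\]
The largest value of $h$ is $H=h(b)\geq\theta^{b-a}\geq\theta^{x-1}$. Let $X_t=|I_t\cap S|$. Since $X_0\geq b$, we have $h(X_0)=H$.

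When $X_t=k$, the process $X_t$ steps up at rate $u=e(I_t,S\setminus I_t)$, and steps down at rate at most $r$. The drift of $h(X_t)$ is therefore at least
\[
u\,d_{k+1}-r\,d_k.
\]
If $a\leq k<b$, then $u\geq\mu$ by hypothesis, and this expression is at least $\mu d_{k+1}-rd_k=0$. For every other $k$ we have $d_k\leq1$, and it is at least $-r$.

The transition rates are bounded, so the expected change of $h(X_t)$ is the expected integral of its drift (Dynkin's formula, which allows history-dependent rates). Since $h(X_t)=0$ after extinction, we obtain
\[
H\,\mathbb{P}(\tau>t)\geq\mathbb{E}[h(X_t)]\geq H-rt.
\]
Thus $\mathbb{P}(\tau\leq t)\leq rt/H$, and
\[
\mathbb{E}[\tau]\geq\int_0^{H/r}\Big(1-\frac{rt}H\Big)\,dt=\frac H{2r}.
\]
Both claims now follow from $H\geq\theta^{x-1}$. \hfill$\blacksquare$

\end{document}
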